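# A sharp condition for the consistency of the maximum likelihood estimator under linear cluster-weighted models with arbitrary covariate distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies linear cluster-weighted models with Gaussian or Student's $t$ errors, a compact set of regression parameters and an arbitrary covariate distribution in each cluster. That distribution is fitted by maximum likelihood, using an unrestricted number of Gaussian components with variances at least $\sigma_n^2$. With $n$ observations and $p$ covariates, the conditions $\sigma_n\to0$ and $n\sigma_n^p\to\infty$ give strong consistency of the regression parameters, cluster weights and posterior probabilities in every identified model. The covariates need no density, smoothness or moments. With two or more clusters, neither condition can be weakened in general. For Gaussian errors with distinct covariance matrices and smooth, light-tailed, overlapping covariate densities, the estimator of the regression parameters is also asymptotically normal and semiparametrically efficient when $\sigma_n$ is a suitable power of $n$.

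Keywords: Mixture model; Nonparametric maximum likelihood; Universal consistency; Semiparametric efficiency

## 1 Introduction

A cluster-weighted model describes a population made of unobserved clusters, each with its own regression of a response on some covariates and its own distribution of those covariates. A single fit provides a density estimate, a clustering and a set of cluster-specific regression coefficients. The coefficients are often the object of interest, while the covariate distributions are a nuisance about which little is known.

The models originate with Gershenfeld (1997). Gaussian and Student's $t$ versions are developed by Ingrassia et al. (2012), and multivariate responses by Dang et al. (2017). Non-Gaussian data have prompted contaminated and skewed families (Punzo and McNicholas, 2017; Gallaugher et al., 2022) and the merging of fitted components (Oh and Seo, 2023). Representing each cluster by several Gaussian components is an established device (Li, 2005). In the related literature on mixtures of regressions, Huang and Yao (2012) and Xiang and Yao (2017) estimate smooth covariate-dependent weights by kernel methods, and Kitamura and Laage (2018) study identification with unrestricted weights. Ma et al. (2018) and Oh et al. (2026) relax the error distribution instead.

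Galimberti and Soffritti (2020) prove that the maximum likelihood (ML) estimator is consistent when the parameter space is compact, the order is known and the whole model is correct. In particular, the covariates must be exactly Gaussian, or exactly Student's $t$, within each cluster. In ordinary regression a wrong model for the covariates is harmless. Here it enters the posterior probabilities and, through them, the regression estimates. The estimator then approaches a best approximating mixture (see Coretto and Hennig, 2023), whose slopes can be wrong (Example 1). Leaving the covariate distributions completely free does not help: it leads to the classification likelihood, which is also inconsistent (Bryant and Williamson, 1978).

This paper determines when ML with Gaussian covariate components is valid for *all* covariate distributions. Each regression may use any number of components, and the only constraint on them is a lower bound $\sigma_n^2$ on the eigenvalues of their covariance matrices. For Gaussian or Student's $t$ errors and a compact set of regression parameters, the estimator is strongly consistent in every identified model if $\sigma_n\to0$ and $n\sigma_n^p\to\infty$. The covariates may be continuous, discrete or singular, with arbitrarily heavy tails. Both conditions are necessary when there are at least two clusters and the parameter set has an interior point with zero slopes. For Gaussian errors with distinct covariance matrices, efficiency and a chi-squared limit for the likelihood ratio follow under smoothness, tail and overlap conditions, for suitable $\sigma_n$.

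The two conditions are those of Devroye (1983) for kernel density estimators. Results for likelihood-based Gaussian sieves, by contrast, restrict the support, tails or smoothness of the true density (Geman and Hwang, 1982; Genovese and Wasserman, 2000; Ghosal and van der Vaart, 2001). No joint density need exist here, so the usual comparison with the true likelihood is unavailable. The proof compares the estimator with a competitor having the same fitted covariate density, and controls both through an inequality valid for every sample. As for efficiency, the estimator is of the type of Kiefer and Wolfowitz (1956). Van der Vaart (1996) obtains efficiency in examples with an exact least favourable submodel through the estimate. No such submodel is used here.

Section 2 defines the models and the estimator. Section 3 treats consistency and Section 4 treats efficiency. The three theorems are proved in the Supplementary Material that follows the references.

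## 2 Linear cluster-weighted models with arbitrary covariates

Let $X\in\mathbb R^p$ and $Y\in\mathbb R^q$. Let $k(y|x;\vartheta)$ be either the Gaussian density with mean $\lambda+Bx$ and covariance matrix $\Gamma$, or the Student's $t$ density with this location, scatter matrix $\Gamma$ and $\kappa$ degrees of freedom. The vector $\vartheta$ collects these parameters. It ranges over a compact set $\Theta$ on which $\Gamma$ is positive definite and $\kappa>0$. Thus $k$ is positive and bounded.

**Definition 1.** *The vector $(X,Y)$ follows a linear cluster-weighted model of order $G$ with arbitrary covariates if there is an unobserved label $Z$, with $\Pr(Z=g)=\pi_g\ge0$ for $g=1,\dots,G$, such that, given $Z=g$, $X$ has some distribution $\mu_g$ and $Y$ has conditional density $k(\cdot|X;\theta_g^0)$, with $\theta^0_g\in\Theta$.*

Zero weights are allowed, so $G$ may be only an upper bound on the number of clusters. Put $\mu=\sum_g\pi_g\mu_g$ and $\alpha_g=\pi_g\,d\mu_g/d\mu$. For $\theta\in\Theta^G$ and $a$ in the probability simplex $\Delta\subset\mathbb R^G$, let

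$$c(y|x;\theta,a)=\sum_{g=1}^G a_g\,k(y|x;\theta_g).$$

The true conditional density is $c_0(y|x)=c(y|x;\theta^0,\alpha(x))$. The posterior probabilities are $\tau_g(x,y)=\alpha_g(x)k(y|x;\theta^0_g)/c_0(y|x)$.

The data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$. The sample mean is written $\mathbb P_n$, and $P$ denotes expectation over a new observation with all estimates held fixed. The density of $N(0,\sigma^2I_p)$ is $\phi_\sigma$.

**Definition 2.** *Let $\mathcal W_\sigma$ consist of all $w=(\phi_\sigma*\nu_1,\dots,\phi_\sigma*\nu_G)$, where the $\nu_g$ are non-negative measures on $\mathbb R^p$ whose masses sum to one. Put*

$$f_{\theta,w}(x,y)=\sum_{g=1}^G w_g(x)\,k(y|x;\theta_g).\tag{1}$$

*The ML estimator $(\hat\theta,\hat w)$ is any measurable maximiser of $\mathbb P_n\ln f_{\theta,w}$ over $\Theta^G\times\mathcal W_{\sigma_n}$.*

Projecting outside mass onto the convex hull of the $X_i$ strictly increases the likelihood. Hence maximisers exist and their measures $\hat\nu_g$ are supported on that hull. By Carathéodory's theorem, finitely many atoms suffice (Lindsay, 1983). Moreover, every Gaussian density whose covariance matrix has eigenvalues at least $\sigma^2$ has the form $\phi_\sigma*\nu$. Definition 2 therefore amounts to ML over cluster-weighted models of all orders with Gaussian covariates, subject to this eigenvalue bound and to the components sharing at most $G$ regressions.

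A subscript $+$ denotes a sum over $g$. The fitted quantities are $\hat f=f_{\hat\theta,\hat w}$, $\hat\pi_g=\int\hat w_g$, $\hat\alpha_g=\hat w_g/\hat w_+$, $\hat c=\hat f/\hat w_+$ and $\hat\tau_g=\hat w_gk(\cdot|\cdot;\hat\theta_g)/\hat f$.

Parameters can be estimated only if they are identified, which may fail when the covariates lie on a few hyperplanes (Hennig, 2000). The following condition asks for identification and nothing else.

(C0) The $\theta_g^0$ are distinct, and any $\theta^*\in\Theta^G$ and measurable $\alpha^*:\mathbb R^p\to\Delta$ satisfying

$$c(\cdot|x;\theta^*,\alpha^*(x))=c_0(\cdot|x)\quad\text{for }\mu\text{-almost every }x\tag{2}$$

coincide with $\theta^0$ and $\alpha$, up to a permutation of the labels and a $\mu$-null set.

Distinct Gaussian densities are linearly independent (Yakowitz and Spragins, 1968), and so are distinct Student's $t$ densities (Holzmann et al., 2006). Two different values of $\vartheta$ give different densities for all $x$ outside some affine hyperplane. So, if $\mu$ gives no mass to hyperplanes, (2) implies

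$$\sum_g\alpha_g^*(x)\,\delta_{\theta_g^*}=\sum_g\alpha_g(x)\,\delta_{\theta_g^0}\quad\text{for }\mu\text{-almost every }x.\tag{3}$$

For such $\mu$, (C0) holds whenever the $\theta^0_g$ are distinct and the $\pi_g$ are positive.

**Example 1.** Let $X\sim\frac12N(-2,1)+\frac12N(2,1)$ and $Y=\pm\delta X+e$, where $X$, the fair sign and $e\sim N(0,1)$ are independent. Fit the usual Gaussian model of order two, with wide fixed bounds on norms and eigenvalues. At $\delta=0$ that model is correct, and the expected log-likelihood has a maximiser that is unique up to labels, with a negative definite Hessian. Uniqueness therefore persists for small $\delta>0$. The symmetry $y\mapsto-y$ then forces both slopes of the maximiser to vanish. The estimated slopes converge to zero, although the true slopes are $\pm\delta$ and the order and error distribution are correctly specified.

## 3 Consistency of the ML estimator under arbitrary covariate distributions

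The conditions of this section concern only the eigenvalue bound:

(C1) $\sigma_n\to0$;

(C2) $n\sigma_n^p\to\infty$.

Theorem 1 shows that they are sufficient, and Theorem 2 that they are necessary. Theorem 1 rests on two lemmas. Lemma 1 gives deterministic properties of a maximiser, and Lemma 2 is a law of large numbers for functions of the estimator. In Theorem 1 and Lemma 2, $\sigma_n$ may depend on the data in any way, provided that the conditions hold almost surely.

**Theorem 1.** *Under Definition 1 and conditions (C1)–(C2), the following hold almost surely.*

*(a) $\iint|\hat c(y|x)-c_0(y|x)|\,dy\,\mu(dx)\to0$.*

*(b) If $(X,Y)$ has a density $f_0$, then $\int|\hat f-f_0|\to0$.*

*(c) If (C0) holds then, after relabelling, $\hat\theta\to\theta^0$, $\hat\pi_g\to\pi_g$, $P|\hat\alpha_g-\alpha_g|\to0$ and $P|\hat\tau_g-\tau_g|\to0$ for every $g$.*

*(d) If $\mu$ gives no mass to hyperplanes, then $\sum_g\hat\pi_g\delta_{\hat\theta_g}\to\sum_g\pi_g\delta_{\theta_g^0}$ weakly, even when $G$ exceeds the number of clusters.*

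By (c), assigning a unit to the cluster with the largest $\hat\tau_g$ attains the Bayes error rate in the limit. With $G=1$, part (b) shows that the Gaussian location-mixture ML estimator is $L^1$-consistent for every density on $\mathbb R^p$ under (C1)–(C2).

**Theorem 2.** *Let $G\ge2$, and let $\Theta$ have an interior point with $B=0$. Suppose that $\sigma_n$ is non-random and violates (C1) or (C2). Then there is a model satisfying (C0), with bounded covariates having bounded densities, under which no relabelling of $\hat\theta$ converges in probability to $\theta^0$.*

For $w\in\mathcal W_\sigma$ with measures $\nu_g$, define

$$\Pi_x(du)=\frac{\phi_\sigma(x-u)\,\nu_+(du)}{w_+(x)},\qquad \Lambda(x)=\int\exp\Big(\frac{\|x-u\|^2}{4\sigma^2}\Big)\Pi_x(du).$$

**Lemma 1.** *Fix $\theta$, let $w$ maximise the likelihood over $\mathcal W_\sigma$, and put $f=f_{\theta,w}$. For every sample,*

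$$d_g(u):=1-\mathbb P_n\frac{\phi_\sigma(X-u)\,k(Y|X;\theta_g)}{f(X,Y)}\ge0\quad\text{for all }g,u,\tag{4}$$

$$\mathbb P_n\Lambda\le2^{p/2}G.\tag{5}$$

*Moreover, for an absolute constant $C$ and whenever $\|x'-x\|\le\delta\sigma$ with $\delta\le1$,*

$$\sum_g|w_g(x')-w_g(x)|\le C\delta\,\Lambda(x)\,w_+(x).\tag{6}$$

*Proof.* Inequality (4) is the gradient condition of Lindsay (1983): moving mass towards an atom at $u$ in $\nu_g$ cannot increase the likelihood. Since $f\le w_+\sum_gk(\cdot|\cdot;\theta_g)$, summing (4) over $g$ gives $\mathbb P_n[\phi_\sigma(X-u)/w_+(X)]\le G$. Integrate this against $w_+(u)\,du$. The identity $\phi_\sigma*w_+=\phi_{\sqrt2\sigma}*\nu_+=2^{-p/2}\Lambda w_+$ yields (5).

For (6), put $t=(x'-x)/\sigma$ and $v=(u-x)/\sigma$. Then

$$\Big|\frac{\phi_\sigma(x'-u)}{\phi_\sigma(x-u)}-1\Big|=\big|e^{t\cdot v-\|t\|^2/2}-1\big|\le\delta(1+\|v\|)e^{\|v\|}\le C\delta e^{\|v\|^2/4},$$

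and it remains to integrate against $\phi_\sigma(x-u)\nu_+(du)$. $\square$

Let $\Xi=\Theta^G\times\Delta\times[0,\infty]$, regarded as a compact metric space, and let $\hat\xi(x)=(\hat\theta,\hat\alpha(x),\hat w_+(x))$.

**Lemma 2.** *Let $\Phi(x,y,\xi)$ be measurable, continuous in $\xi\in\Xi$, and bounded in absolute value by a $P$-integrable function of $(x,y)$. Under (C2), $(\mathbb P_n-P)\,\Phi(X,Y,\hat\xi(X))\to0$ almost surely.*

*Proof.* By truncation and the strong law for the envelope, it suffices to treat $|\Phi|\le1$ with $\Phi=0$ for $x$ outside a fixed cube. Fix $\epsilon>0$. Let $m_\eta(x,y)$ be the largest change of $\Phi(x,y,\cdot)$ between points at distance at most $2\eta$. Choose $\eta$ with $Pm_\eta\le\epsilon$, and a finite $\eta$-net $\mathcal N$ of $\Xi$.

Partition $\mathbb R^p$ into cubic cells of volume $M/n$, and retain the $N_n\le Cn/M$ cells that meet the fixed cube. Consider the indicators of unions of these cells, and the functions $\Phi(x,y,\xi(x))$ with $\xi(\cdot)$ constant on cells and valued in $\mathcal N$. There are at most $2^{N_n}+|\mathcal N|^{N_n}$ such functions. If $M$ is large, Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely, $|\mathbb P_n-P|\le\epsilon$ on all of them eventually.

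Call a cell good if it contains an $X_i$ with $\Lambda(X_i)\le2^{p/2}G/\epsilon$. By (5), the other cells have total empirical mass at most $\epsilon$, and hence $\mu$-mass at most $2\epsilon$. By (C2), the diameter of a cell is $o(\sigma_n)$. So (6) shows that $\hat\xi$ eventually varies by less than $\eta$ on every good cell, and some $\xi(\cdot)$ as above is within $2\eta$ of $\hat\xi$ on all good cells. The quantity in the lemma is therefore eventually at most $\epsilon+(\mathbb P_n+P)m_\eta+6\epsilon\le10\epsilon$ in absolute value. $\square$

## 4 Efficiency of the ML estimator under smooth covariate densities

This section uses the following conditions.

(C3) The errors are Gaussian, each $\theta_g^0$ is interior to $\Theta$, and the true matrices $\Gamma_1,\dots,\Gamma_G$ are distinct.

(C4) Each $\pi_g\mu_g$ has a positive density $w_g^0$. For an integer $\beta\ge1$, the derivatives of $\ln w^0_g$ up to order $\beta$ are continuous and bounded by a polynomial. Also, $P\exp(\|X\|^t)<\infty$ for some $t>0$.

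(C5) $P[\alpha_g(X)^{-\gamma}]<\infty$ for some $\gamma>0$ and every $g$.

(C6) $\sigma_n=n^{-s}$, where $\dfrac{\gamma+2}{4\beta(\gamma+1)}<s<\dfrac{\gamma}{2p(\gamma+1)}$.

These conditions imply (C0)–(C2). The interval in (C6) is non-empty when $\beta>p/2+p/\gamma$, so $\beta>p/2$ suffices if the $\alpha_g$ are bounded away from zero. Gaussian covariates, and finite mixtures of them, satisfy (C4) for every $\beta$ and (C5) for some $\gamma$. For them, every sufficiently small $s>0$ is admissible.

Let $S=\nabla_\theta\ln f_{\theta,w^0}$ at $\theta^0$. For each $x$, project the coordinates of $S$ onto the span of $\tau_1,\dots,\tau_G$ in $L^2(c_0(y|x)\,dy)$. Write the projection as $\sum_gh_g(x)\tau_g$, and put

$$\psi=S-\sum_gh_g\tau_g,\qquad J=P\psi\psi'=P\psi S'.$$

By construction,

$$\int\psi(x,y)\,k(y|x;\theta_g^0)\,dy=0\quad\text{for all }x\text{ and }g.\tag{7}$$

The scores for the nuisance parameters $\pi_g\mu_g$ are the centred functions $\sum_gb_g(x)\tau_g$. Hence $\psi$ is the efficient score, and $J$ the efficient information, when the covariate distributions are unknown (van der Vaart, 1998, Section 25.4). Let $\ell_n(\theta)=\max_{w\in\mathcal W_{\sigma_n}}n\mathbb P_n\ln f_{\theta,w}$ be the profile log-likelihood.

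**Theorem 3.** *Under (C3)–(C6), $J$ is positive definite and, after relabelling,*

$$\sqrt n(\hat\theta-\theta^0)=J^{-1}\sqrt n\,\mathbb P_n\psi+o_P(1)\xrightarrow{d}N(0,J^{-1}).\tag{8}$$

*Furthermore, uniformly over bounded $t$,*

$$\ell_n(\theta^0+t/\sqrt n)-\ell_n(\theta^0)=t'\sqrt n\,\mathbb P_n\psi-\tfrac12t'Jt+o_P(1).\tag{9}$$

*In particular, $\hat\theta$ is semiparametrically efficient, and $2\{\ell_n(\hat\theta)-\ell_n(\theta^0)\}$ is asymptotically chi-squared with $\dim\theta$ degrees of freedom.*

Expansion (9) is of the kind studied by Murphy and van der Vaart (2000), and it yields confidence regions without estimating $J$. Unlike Theorem 1, Theorem 3 does not cover Student's $t$ errors, equal error covariance matrices, or covariate densities with jumps or polynomial tails.

**Corollary 1.** *Assume (C3)–(C6) and fix $\bar G\ge G$. Let $L_j$ be the maximised log-likelihood of Definition 2 with $j$ regressions. Then the maximiser of $L_j-j\sqrt n$ over $1\le j\le\bar G$ equals $G$ with probability tending to one.*

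*Proof.* Inequalities (D) and (G) of the Supplementary Material give $L_j-n\mathbb P_n\ln f_0=o_P(\sqrt n)$ for $j\ge G$. For $j<G$, the densities (1) with $j$ terms stay at a positive Hellinger distance from $f_0$, uniformly in $\sigma$. Otherwise the limit argument of Section B would give (2) with $j$ terms, contradicting (3). So (D) gives $L_j-n\mathbb P_n\ln f_0\le-bn$ for some $b>0$, with probability tending to one. $\square$

# Supplementary Material

## A Some results about Gaussian regression densities

Assume (C3)–(C4). Write $k_g=k(\cdot|x;\theta^0_g)$ and $\|u\|_x^2=\int u^2c_0(y|x)\,dy$. Let $s_g$ be the score of $k_g$, so that the $g$th block of $S$ is $\tau_gs_g$. The letter $Q$ denotes a polynomial that may change at each occurrence.

**Lemma 3.** *(i) $|b_g|\le Q(x)\int|\sum_jb_jk_j|\,dy$ for all $b\in\mathbb R^G$.*

*(ii) The function $h_g$ and its derivatives up to order $\beta$ are bounded by $Q(x)/\alpha_g(x)$.*

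*(iii) The matrix $J_1=P[\psi\psi'1\{\|X\|\le1\}]$ is positive definite, and hence so is $J$.*

*Proof.* Rotate $y$ so that the numbers $e_j=(\Gamma_j^{-1})_{11}$ are distinct, and define $D_ju=k_j\,\partial_{y_1}(u/k_j)$. This operator maps a polynomial multiple of $k_g$ to another one. If $j=g$, it differentiates the polynomial in $y_1$. If $j\ne g$, it raises the degree in $y_1$ by one and multiplies the leading coefficient by $e_j-e_g$.

Successive high powers of the $D_j$, $j\neq g$, thus annihilate every term of $\sum_jQ_jk_j$ except the $g$th, which survives if $Q_g\ne0$. So the $k_j$ are linearly independent over polynomials in $y$. Applying also a power of $D_g$ and rescaling gives a differential operator $L_g$ in $y$, with coefficients polynomial in $(x,y)$, such that

$$L_gk_g=k_g,\qquad L_gk_j=0\quad(j\ne g).\tag{A}$$

Let $L_g^*$ be its formal adjoint. Then $b_g\int k_g^2\,dy=\int(L_g^*k_g)\sum_jb_jk_j\,dy$ and $\sup_y|L_g^*k_g|\le Q(x)$. This proves (i).

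By (C4), each derivative of $\tau_g$, of order at most $\beta$ in $x$ and any order in $y$, is bounded by $Q(x,y)\tau_g$. The analogous bound holds for $c_0$. Also, $\|\tau_g\|_x\ge\alpha_g(x)\ge e^{-Q(x)}$. Splitting the integral where $\|y\|$ equals a large polynomial in $x$, and using the Gaussian tails of $c_0$, gives

$$\|Q(x,\cdot)\,\tau_g\|_x\le Q(x)\,\|\tau_g\|_x.\tag{B}$$

For $U=\sum_jb_j\tau_j$, (A) gives $L_g(Uc_0)=b_g\tau_gc_0$. Hence $b_g\|\tau_g\|_x^2=\int(L_g^*\tau_g)Uc_0\,dy$, and by (B)

$$|b_g|\,\|\tau_g\|_x\le Q(x)\,\|U\|_x.\tag{C}$$

The $h_g$ solve normal equations with matrix $(\int\tau_g\tau_jc_0\,dy)$ and right side $(\int\tau_gSc_0\,dy)$. Fix $x_0$ and divide each $\tau_g$ by the constant $\|\tau_g\|_{x_0}$. By (C), the inverse of the rescaled matrix at $x_0$ is bounded by $Q(x_0)$. By (B), so are the rescaled matrix, the rescaled right side and their derivatives at $x_0$. Thus $h_g$ and its derivatives at $x_0$ are bounded by $Q(x_0)/\|\tau_g\|_{x_0}$, which proves (ii).

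Finally, $t'J_1t=0$ implies $\sum_g(t_g's_g-t'h_g)\alpha_gk_g=0$ for all $y$ and all $\|x\|<1$. By independence over polynomials, each $t_g's_g$ is constant in $y$ for these $x$. For a Gaussian regression score this forces $t_g=0$. $\square$

## B Proof of Theorem 1

Only countably many applications of Lemma 2 and of the strong law are made, so they hold on a common event of probability one.

**Part (a).** The density $c_0$ is bounded, and $c_0(Y|X)\ge\alpha_Z(X)k(Y|X;\theta^0_Z)$. The mean of $-\ln\alpha_Z(X)$ is at most $\ln G$, and the errors have finite entropy. Hence $P|\ln c_0|<\infty$.

Let $a:\mathbb R^p\to\Delta$ be Lipschitz, with coordinates bounded away from zero. Compare the estimator with the competitor that has parameter $\theta^0$ and measures $a_g(u)\hat\nu_+(du)$. Its covariate density is again $\hat w_+$, which cancels from the comparison. Its weights are $\tilde a(x)=\int a\,d\Pi_x$. Since $t\le e^{t^2/4}$, they satisfy $\|\tilde a(x)-a(x)\|\le C\sigma_n\Lambda(x)$. By (5),

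$$\mathbb P_n\ln\hat c\ \ge\ \mathbb P_n\ln c(Y|X;\theta^0,\tilde a(X))\ \ge\ \mathbb P_n\ln c(Y|X;\theta^0,a(X))-O(\sigma_n).$$

The strong law, (C1) and the log-sum inequality now give

$$\liminf\mathbb P_n\ln(\hat c/c_0)\ge-\int\sum_g\alpha_g\ln(\alpha_g/a_g)\,d\mu.$$

The last integral can be made arbitrarily small: take $t$ small and approximate $(1-t)\alpha_g+t/G$ in $L^1(\mu)$ by Lipschitz weights that are at least $t/G$. Therefore $\liminf\mathbb P_n\ln(\hat c/c_0)\ge0$.

The function $\Phi=\ln\{(c+c_0)/(2c_0)\}$ is at least $\frac12\ln(c/c_0)$, and it lies between $-\ln2$ and $C-\ln c_0$. Lemma 2 gives $\liminf P\ln\{(\hat c+c_0)/(2c_0)\}\ge0$. By Pinsker's inequality, this expectation is at most $-\frac18(\iint|\hat c-c_0|\,dy\,d\mu)^2$. Part (a) follows.

**Limit points.** Every subsequence has a further one along which $\hat\theta\to\theta^*$ and $\hat\alpha\to\alpha^*$ weakly in $L^2(\mu)$. It suffices to prove (b)–(d) along such subsequences. By Scheffé's lemma, $k(\cdot|x;\hat\theta_g)\to k(\cdot|x;\theta_g^*)$ in $L^1$ for each $x$. So (a) implies that $(\theta^*,\alpha^*)$ satisfies (2).

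Integrating (4) against $\hat\nu_g$ gives $\mathbb P_n\hat\tau_g\le\hat\pi_g$. Both sides sum to one over $g$, so equality holds. Lemma 2, part (a) and the identity $\int\hat\tau_g\hat c\,dy=\hat\alpha_g$ then yield

$$\hat\pi_g=P\hat\tau_g+o(1)=\int\hat\alpha_g\,d\mu+o(1)\to\int\alpha^*_g\,d\mu.$$

**Parts (c) and (d).** Integrating (3) proves (d). Under (C0), $(\theta^*,\alpha^*)=(\theta^0,\alpha)$ after relabelling, so $\hat\theta$ and $\hat\pi$ converge as claimed.

For almost every $x$, moreover, $\alpha(x)$ is the only $a\in\Delta$ with $c(\cdot|x;\theta^0,a)=c_0(\cdot|x)$. Otherwise, by linear independence, two components $g\ne j$ would have the same conditional density on a set of positive measure where $\alpha_g>0$. Transferring the weight of $g$ to $j$ on that set would contradict (C0). Along a further subsequence, the inner integral in (a) tends to zero for almost every $x$. Hence $\hat\alpha\to\alpha$ and $\hat\tau_g\to\tau_g$ almost everywhere, and dominated convergence completes (c).

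**Part (b).** Let $w_g^*=\alpha_g^*\,d\mu/dx$, so that $f_0=f_{\theta^*,w^*}$. Consider vectors $v=(v_1,\dots,v_G)$ of non-negative, continuous, compactly supported functions with $\int v_+=1$. Take $v$ from a fixed countable $L^1$-dense family of them, and take a rational $\eta>0$.

Integrating (4) against $v_g$ and summing gives $\mathbb P_n[f_{\hat\theta,\phi_{\sigma_n}*v}/\hat f]\le1$. Since $\phi_{\sigma_n}*v\to v$ uniformly,

$$\mathbb P_n\big[f_{\hat\theta,v}/(\hat f+\eta)\big]\le1+o(1).$$

The integrand is a bounded continuous function of $\hat\xi(X)$. With $m=(f_0f_{\theta^*,v})^{1/2}$, Lemma 2 and dominated convergence give $\int m^2/(\hat f+\eta)\le1+o(1)$. For any ball $A\subset\mathbb R^{p+q}$, it follows that

$$\int_A\frac{(m-\hat f-\eta)^2}{\hat f+\eta}\le2-2\int_Am+\eta\operatorname{vol}(A)+o(1).$$

Choose $v$ close to $w^*$, so that $m$ is close to $f_0$ in $L^1$. Then choose $A$ large and $\eta$ small. By the Cauchy–Schwarz inequality, $\limsup\int_A|\hat f-f_0|$ becomes arbitrarily small. Since $\int|\hat f-f_0|\le2\int_A|\hat f-f_0|+2\int_{A^c}f_0$, part (b) follows. $\square$

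## C Proof of Theorem 2

Let $\vartheta$ be an interior point of $\Theta$ with $B=0$, and let $k_0(y)$ be its density. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^q$. Take $\pi_g=1/G$, and obtain $\theta_g^0$ by adding $g\delta\mathbf e$ to the intercept of $\vartheta$, with $\delta>0$ small. The covariates below have densities, so (C0) holds. Suppose that $\hat\theta\to\theta^0$ in probability after relabelling.

**Failure of (C2).** Along a subsequence, $n\sigma_n^p\le M$. Let every $\mu_g$ be uniform on $[0,L]^p$. Put $C_n(\theta)=\mathbb P_n\ln\max_gk(Y|X;\theta_g)$, with expectation $C(\theta)$.

Let $\theta^1$ have first component $\vartheta$, and all others equal to a different point of $\Theta$ with $B=0$ and density $k_1$. As $\delta\to0$,

$$C(\theta^1)-C(\theta^0)\to\int k_0\ln\max(1,k_1/k_0)>0.$$

Fix $\delta$ so that this difference is positive. It does not depend on $L$.

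Placing mass $1/n$ at each $X_i$, in the component of $\theta^1$ that best fits $Y_i$, shows that

$$\ln\{\phi_\sigma(0)/n\}+C_n(\theta^1)\le\mathbb P_n\ln\hat f\le\mathbb P_n\ln\hat w_++C_n(\hat\theta).$$

Selberg's inequality (Bombieri, 1971) states that non-zero vectors in a Hilbert space satisfy

$$\sum_i\frac{|\langle z,z_i\rangle|^2}{\sum_j|\langle z_i,z_j\rangle|}\le\|z\|^2.$$

Apply it to the $L^2$-normalised translates of $\phi_\sigma$, whose inner products are $\exp\{-\|u-u'\|^2/(4\sigma^2)\}$. With $N_i=\sum_j\exp\{-\|X_i-X_j\|^2/(4\sigma^2)\}\ge1$, it gives $\sum_i\phi_\sigma(X_i-u)/N_i\le\phi_\sigma(0)$ for every $u$. Integration against $\hat\nu_+$ and Jensen's inequality yield

$$\mathbb P_n\ln\hat w_+\le\ln\{\phi_\sigma(0)/n\}+n^{-1}\sum_i\ln N_i.$$

Hence $C_n(\theta^1)-C_n(\hat\theta)\le n^{-1}\sum_i(N_i-1)$. The right side is non-negative, with mean at most $(4\pi)^{p/2}ML^{-p}$. By the uniform law of large numbers, the left side tends in probability to $C(\theta^1)-C(\theta^0)$. This is a contradiction for large $L$.

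**Failure of (C1).** Along a subsequence, $\sigma_n\ge\sigma_0>0$. Write $x^{(1)}$ for the first coordinate of $x$. Let $\mu_1$ and $\mu_2$ be uniform on the halves $x^{(1)}>0$ and $x^{(1)}<0$ of the ball $\|x\|\le r$, and let the other $\mu_g$ be uniform on the whole ball. The measures $\hat\nu_g$ are supported in the ball, so $\|\nabla\ln\hat w_g\|\le2r/\sigma_0^2$ there whenever $\hat\nu_g\ne0$. Thus $\hat\alpha_g(x)=\hat\alpha_g(0)\{1+O(r^2)\}$ on the ball.

Add a common amount to the $(1,1)$ entry of every fitted slope matrix. When $\hat\theta$ is interior, the corresponding likelihood equation is

$$\mathbb P_n\big[X^{(1)}\,\partial_{y_1}\ln c(Y|X;\hat\theta,\hat\alpha(X))\big]=0.$$

For $a\in\Delta$, put $U_a(y)=\partial_{y_1}\ln\sum_ga_gk_0(y-g\delta\mathbf e)$. Replacing $\hat\alpha(X)$ by $\hat\alpha(0)$ changes each posterior probability by a factor $1+O(r^2)$. The uniform law of large numbers over $\Theta^G\times\Delta$ therefore gives

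$$\min_{a\in\Delta}\big|P[X^{(1)}U_a(Y)]\big|=O(r^3).$$

On the other hand, for a constant $b>0$ depending only on $p$ and $G$,

$$P[X^{(1)}U_a(Y)]=br\int\{U_a(y+\delta\mathbf e)-U_a(y+2\delta\mathbf e)\}\,k_0(y)\,dy.$$

As $\delta\to0$, $\partial_{y_1}U_a$ tends to $\partial^2_{y_1}\ln k_0$, locally uniformly in $y$ and uniformly in $a$. It is bounded by $C(1+\|y\|^2)$ for Gaussian errors and by a constant for Student's $t$ errors. The integral thus equals $\delta\{\int(\partial_{y_1}\ln k_0)^2k_0+o(1)\}$, uniformly in $a$. Fixing a small $\delta$ and then taking $r$ small gives a contradiction. $\square$

## D Proof of Theorem 3

In this section, $\lesssim$ and $O(\cdot)$ hide constants and fixed powers of $\ln n$. A quantity is called negligible if it is smaller than every power of $1/n$. Random bounds hold with probability tending to one. Write $\|\cdot\|_2$ for the $L^2(P)$ norm, $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, and $\sigma=\sigma_n$.

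Put $\rho=\min\{s\beta,(1-sp)/2\}$ and $\varepsilon=n^{-\rho}$, so that $\sigma^\beta\le\varepsilon$ and $\sigma^{-p}\le n\varepsilon^2$. Condition (C6) says that $\rho>(\gamma+2)/(4\gamma+4)$; in particular, $\rho>1/4$. It allows a choice $K=n^b$ with $(1-2\rho)/\gamma<b<2\rho-1/2$. Then $\omega=K\varepsilon+K^{-\gamma/2}$ satisfies $\omega\varepsilon\le2n^{-1/2-b'}$ for some $b'>0$.

Let $R$ be a sufficiently large power of $\ln n$, and let $\mathcal Z=\{\|x\|\le R,\|y\|\le R^2\}$. The probabilities of $\mathcal Z^c$ and of $\{\|X\|>R-1\}$ are negligible, so all observations may be assumed to lie in $\mathcal Z$. On $\mathcal Z$, the functions $\ln w^0_g$, $\ln k$ and the first two parameter derivatives of $\ln k$ are $O(1)$.

**Step 1: a likelihood inequality.** This step follows Wong and Shen (1995). For $w\in\mathcal W_\sigma$ and every multi-index $j$, $|\partial^jw_g|\le\sigma^{-p-|j|}\sqrt{j!}$. Approximate $w_g$ by Taylor polynomials on cubes of side $\sigma$, and discretise their coefficients and $\theta$. For any fixed $A$, this gives a net for the pairs $(\theta,w)$ with accuracy $\exp\{-(\ln n)^A\}$, uniformly on $\|x\|\le R$, and log-cardinality $\lesssim\sigma^{-p}\le n\varepsilon^2$.

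Each $f=f_{\theta,w}$ therefore lies, on $\mathcal Z$, below one of a family of equally many functions $u$ with $\int_{\mathcal Z}(u-f)$ negligible. Hence $\int_{\mathcal Z}\sqrt{uf_0}\le1-H^2(f,f_0)/2$, up to a negligible term. Markov's inequality for $\prod_i(u1_{\mathcal Z}/f_0)^{1/2}(X_i,Y_i)$ and a union bound give

$$\sup_{\theta,w}\big\{\mathbb P_n\ln(f_{\theta,w}/f_0)+H^2(f_{\theta,w},f_0)\big\}\lesssim\varepsilon^2.\tag{D}$$

The same argument applies with any fixed number of regressions.

**Step 2: two approximations.** Let $\chi_0$ be smooth, with values in $[0,1]$, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put $\chi(x)=\prod_g\chi_0(K\alpha_g(x))$. By (C5), $\mu(\chi<1)\lesssim K^{-\gamma}$. By Lemma 3(ii), $\chi h_g$ and its derivatives up to order $\beta$ are $O(K)$ on $\mathcal B=\{\|x\|\le R+1\}$.

Gaussian smoothing is corrected, in the manner of Kruijer et al. (2010), by the operator $T=\sum_{0\le 2j<\beta}(-\sigma^2\nabla^2/2)^j/j!$, where $\nabla^2$ is the Laplacian. For large $n$, on $\mathcal B$,

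$$w_g^0/2\le Tw^0_g\le2w_g^0,\qquad \|T(\chi h_gw^0_g)\|\lesssim K\,Tw_g^0.\tag{E}$$

Define $\bar w_g=m^{-1}\phi_\sigma*(1_{\mathcal B}Tw_g^0)$, with $m$ chosen so that $\bar w\in\mathcal W_\sigma$, and $v_g=\phi_\sigma*\{1_{\mathcal B}T(\chi h_gw_g^0)\}$. For $\|x\|\le R$,

$$\bar w_g=w_g^0\{1+O(\varepsilon)\},\qquad v_g=w_g^0\{\chi h_g+O(K\varepsilon)\}.\tag{F}$$

To see this, expand the $j$th term of $T$ about $x$, with a remainder of order $\beta-2j$. The polynomial terms combine into the truncated product of the series for $e^{\sigma^2\nabla^2/2}$ and $e^{-\sigma^2\nabla^2/2}$, which is the identity. The remainders are controlled by $w_g^0(u)\le w_g^0(x)e^{O(\|u-x\|)}$ on $\mathcal B$, and the region $\|u-x\|>1$ contributes a negligible relative error. The mass of $\phi_\sigma*(1_{\mathcal B}Tw_g^0)$ outside $\|x\|\le R$ is negligible, so $m=1+O(\varepsilon)$.

By (E), $\|v_g\|\lesssim K\bar w_g$ everywhere, and $f_{\theta,\bar w}$ has negligible mass outside $\mathcal Z$. If $\|\theta-\theta^0\|\lesssim\varepsilon$, then on $\mathcal Z$

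$$f_{\theta,\bar w}/f_0=1+u_0+(\theta-\theta^0)'S+O(\varepsilon^2).$$

Here $u_0=f_{\theta^0,\bar w}/f_0-1=O(\varepsilon)$ is non-random and $P(u_01_{\mathcal Z})$ is negligible. Chebyshev's inequality for $\mathbb P_n(u_01_{\mathcal Z})$ and $\mathbb P_nS$ gives, uniformly over such $\theta$,

$$\mathbb P_n\ln(f_0/f_{\theta,\bar w})\lesssim\varepsilon^2,\qquad H(f_{\theta,\bar w},f_0)\lesssim\varepsilon.\tag{G}$$

**Step 3: a preliminary rate.** By (D) and (G), $H(\hat f,f_0)\lesssim\varepsilon$. Theorem 1(b)–(c) gives $\hat\theta\to\theta^0$ and $\hat w_g\to w_g^0$ in $L^1$. With $\psi_1=\psi1\{\|x\|\le1\}$, equation (7) yields

$$\int\psi_1(\hat f-f_0)=\sum_g\iint\hat w_g\,\psi_1\{k(y|x;\hat\theta_g)-k(y|x;\theta^0_g)\}\,dy\,dx=\{J_1+o(1)\}(\hat\theta-\theta^0).$$

Since $\|\psi_1\|\le C(1+\|y\|^2)$, the left side is bounded by a constant times $H(\hat f,f_0)$. Lemma 3(iii) gives $\|\hat\theta-\theta^0\|\lesssim\varepsilon$.

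**Step 4: an approximate score equation.** From now on, $\theta$ ranges over $\|\theta-\theta^0\|\le(\ln n)^A\varepsilon$, for an arbitrary fixed $A$, and $w$ is any maximiser for that $\theta$. All bounds are uniform. Put $f=f_{\theta,w}$, $S_f=\nabla_\theta\ln f_{\theta,w}$ and $r=f_{\theta,\bar w}/f$.

By (4), $\mathbb P_nr\le1$. By (D) and (G), $-\mathbb P_n\ln r\lesssim\varepsilon^2$ and $H(f,f_0)\lesssim\varepsilon$. Consequently,

$$0\le1-\mathbb P_nr\lesssim\varepsilon^2,\qquad\mathbb P_n(r-1-\ln r)\lesssim\varepsilon^2,\qquad\int(\sqrt r-1)^2f\lesssim\varepsilon^2.\tag{H}$$

The direction $v$ need not be admissible at $w$. However, the functions $d_g$ in (4) are non-negative, so (E) gives

$$\Big\|\int v_+-\mathbb P_n\frac{f_{\theta,v}}f\Big\|=\Big\|\sum_g\int_{\mathcal B}d_g\,T(\chi h_gw_g^0)\Big\|\lesssim K\sum_g\int_{\mathcal B}d_g\,Tw_g^0=Km(1-\mathbb P_nr)\lesssim K\varepsilon^2.\tag{I}$$

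This is a version of the device of moving the estimate towards a perturbed true value (Shen, 1997; van de Geer, 1997).

Let $\psi_f=S_f-f_{\theta,v}/f$. Up to a negligible term, $\int_{\mathcal Z}\psi_ff=-\int v_+$. So (I) reads

$$\mathbb P_nS_f=\mathbb P_n\psi_f-\int_{\mathcal Z}\psi_ff+O(K\varepsilon^2).$$

Let $\zeta$ be Lipschitz, with values in $[0,1]$, equal to one on $[1/2,2]$ and to zero outside $[1/3,3]$. Put $\bar\psi_f=\psi_f\,\zeta(r)1_{\mathcal Z}$. On $\mathcal Z$, $\|\psi_f\|\lesssim K(1+r)$. Outside $[1/2,2]$, $1+r$ is at most a constant times each of $r-1-\ln r$ and $(\sqrt r-1)^2$. By (H), $\psi_f$ may be replaced by $\bar\psi_f$ at a cost $O(K\varepsilon^2)$, and so

$$\mathbb P_nS_f=(\mathbb P_n-P)\bar\psi_f-\int\bar\psi_f\,(f-f_0)+O(K\varepsilon^2).\tag{J}$$

**Step 5: comparison with the efficient score.** Put $\tilde\psi=\chi\psi1_{\mathcal Z}$. Both $\tilde\psi$ and $\bar\psi_f$ are $O(K)$. Given $X$, the second moment of $\psi$ is at most that of $S$, so $\|\tilde\psi-\psi\|_2\lesssim K^{-\gamma/2}$. It will be shown that

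$$\|\bar\psi_f-\tilde\psi\|_2\lesssim\omega.\tag{K}$$

Let $H_x^2=\int(\sqrt f-\sqrt{f_0})^2dy$. Apply Lemma 3(i) to $w(x)-w^0(x)$, using $\int|f-f_{\theta^0,w}|\,dy\lesssim\varepsilon w_+$ and $w_+\le w_+^0+\int|f-f_0|\,dy$. For $\|x\|\le R$, this gives

$$|w_g-w_g^0|\lesssim\varepsilon w_+^0+\int|f-f_0|\,dy\le\varepsilon w_+^0+2\sqrt{w_+^0}\,H_x+H_x^2.\tag{L}$$

Define $E_1=\min(1,\sum_g|w_g-w^0_g|/w_+^0)$ and $E_2=\min(1,|r-1|)$. Then $\|E_11_{\mathcal Z}\|_2\lesssim\varepsilon$ by (L). Also $\|E_21_{\mathcal Z}\|_2\lesssim\varepsilon$ by (H), because $E_2\le C|1-r^{-1/2}|$ and $f_0\le2rf$ on $\mathcal Z$.

On $\mathcal Z$,

$$\bar\psi_f-\tilde\psi=\{\zeta(r)S_f-\chi S\}-\Big\{\zeta(r)\frac{f_{\theta,v}}f-\chi\sum_gh_g\tau_g\Big\}.$$

By (F), $f_{\theta,v}/f=r\{\chi\sum_gh_g\tau_g+O(K\varepsilon)\}$. So the second bracket is $\lesssim K(\varepsilon+E_2)$. The first bracket is $O(1)$, and hence contributes $O(K^{-\gamma/2})$ in norm on $\{\chi<1\}$. On $\{\chi=1\}$, $w_g^0\ge w_+^0/K$, and the $g$th block of $S_f$ equals $r(w_g/w_g^0)\tau_g\{s_g+O(\varepsilon)\}$. There the first bracket is $\lesssim\varepsilon+E_2+KE_1$. This proves (K).

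**Step 6: conclusion.** Where $\zeta(r)\ne0$, $f\ge f_{\theta,\bar w}/3$. Thus $\bar\psi_f$ is a Lipschitz function of $(\theta,w)$ in the uniform norm, with a constant whose logarithm is $O(1)$. Bernstein's inequality over a sufficiently fine net from Step 1 gives

$$\|(\mathbb P_n-P)(\bar\psi_f-\tilde\psi)\|\lesssim\varepsilon\|\bar\psi_f-\tilde\psi\|_2+K\varepsilon^2\lesssim\omega\varepsilon.$$

For any bounded $u$, $|\int u(f-f_0)|\le2\|u\|_2H(f,f_0)+\|u\|_\infty H^2(f,f_0)$. So $\bar\psi_f$ may be replaced by $\tilde\psi$ in both terms of (J), at a cost $O(\omega\varepsilon)$.

For the first term, $(\mathbb P_n-P)\tilde\psi=\mathbb P_n\psi+o_P(n^{-1/2})$. For the second, (7) gives, up to a negligible term,

$$\int\tilde\psi(f-f_0)=\sum_g\iint w_g\,\tilde\psi\,\{k(y|x;\theta_g)-k(y|x;\theta_g^0)\}\,dy\,dx.$$

By (L), replacing $w_g$ by $w_g^0$ costs $O(K\varepsilon^2)$. A Taylor expansion then turns the right side into $P[\tilde\psi S'](\theta-\theta^0)+O(K\varepsilon^2)$, which is $J(\theta-\theta^0)+O(\omega\varepsilon)$. Therefore, uniformly,

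$$\mathbb P_nS_f=\mathbb P_n\psi-J(\theta-\theta^0)+o_P(n^{-1/2}).\tag{M}$$

By Step 3, (M) applies at $\hat\theta$. This point is interior with probability tending to one, so the left side vanishes there. This proves (8).

For a fixed sample, $S_f$ is bounded uniformly in $w$, so $\ell_n$ is Lipschitz near $\theta^0$. At each $\theta$, it is touched from below by the smooth log-likelihood with $w$ held at a maximiser. Along a segment starting at $\theta^0$, the derivative of $\ell_n$ is thus almost everywhere the corresponding directional component of $n\mathbb P_nS_f$. Integrating (M) proves (9), and (8) and (9) together give the chi-squared limit. $\square$
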